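# Online Monotone Games with Lagged References

Claude

*Autonomous unpublished manuscript*

## Abstract

Online monotone optimization scores a strategy profile by integrating a monotone game map along the segment from a reference point to that profile. Gemp and Mahadevan showed that the regret of this loss, called *two-step* regret, is sublinear for smooth games when the reference is the previous round's play. We ask how old the reference may be. Consider monotone maps on the unit ball of $\mathbb R^n$, $n\ge2$, with norm at most one and Lipschitz constant $\kappa\in[1,\infty]$, and let the reference lag play by $k\le T$ rounds. We show that the minimax regret of deterministic learners is of order
$$\sqrt T+\min\{\sqrt{kT},\ \kappa k,\ k\sqrt n\}.$$
For randomized learners facing an adaptive adversary, with $n$ at least a constant times $\log(2T)$, the term $\sqrt{nT}$ joins the minimum. Our upper and lower bounds match up to absolute constants, except for a factor $\sqrt{\log(eT/k)}$ on the term $k\sqrt n$.

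## 1 Introduction

A game is *monotone* if the players' gradients, stacked into one map $F$, form a monotone operator. Such a map need not be the gradient of any function. Gemp and Mahadevan (2017) therefore measure the quality of a profile $x$ by the integral of $-F$ from a reference point $o$ to $x$. They call this quantity *auto*-welfare. Its negative is the loss in their Online Monotone Optimization (OMO) framework, and this loss can be non-convex.

Their framework has two notions of regret. *One-step* regret integrates directly from a comparator to the learner's play, and gradient descent keeps it at $O(\sqrt T)$. *Two-step* regret compares the loss actually suffered with the loss of the best fixed profile. They bound it by Stokes' theorem, assuming bounded first and second derivatives and the choice $o_t=x_{t-1}$.

In this work we determine how far that guarantee extends. We let the reference be the profile played $k$ rounds earlier, as when firms judge today's decisions against those of a year ago. The case $k=1$ is the original one, and $k=T$ is a fixed reference. Feedback is never delayed. If the maps are gradients or are affine, the losses are convex and the regret is $O(\sqrt T)$ for every $k$. Any dependence on the lag is thus caused by the non-convexity that separates OMO from online convex optimization.

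With lag $k$, the Stokes argument gives $O(\sqrt{kT})$. This turns out to be optimal for deterministic learners in non-smooth games of high dimension. In smooth games, and in games of low dimension, the cost of the lag is only additive. Our contributions are

- a lower bound for deterministic learners at every lag and in every dimension $n\ge2$,
- a lower bound for randomized learners when $n\gtrsim\log(2T)$,
- a gradient method with regret $O(\sqrt T+\kappa k)$ for $\kappa$-Lipschitz maps,
- and a deterministic centroid method with regret $O\big(\sqrt T+k\sqrt{n\log(eT/k)}\big)$ for all bounded monotone maps, continuous or not.

## 2 Technical Background

Let $\mathcal X$ be the closed Euclidean unit ball in $\mathbb R^n$, and write $x^{(j)}$ for the $j$th coordinate of $x$. The letters $c,C,C_0,\dots$ denote positive absolute constants.

A map $F:\mathcal X\to\mathbb R^n$ is *monotone* if $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'$. For $\kappa\in[1,\infty]$, let $\mathcal M_\kappa$ be the class of monotone maps satisfying
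$$\|F(x)\|\le1,\qquad \|F(x)-F(x')\|\le\kappa\|x-x'\|.$$
When $\kappa=\infty$ the second condition is dropped, so selections of set-valued maps are included. For a ball of radius $B$ and $\beta$-Lipschitz maps bounded by $L$, multiply every regret bound by $BL$ and take $\kappa=\beta B/L$. Each smooth $F$ is the map of a game in which player $j$ controls $x^{(j)}$: her cost is the integral of $F^{(j)}$ in that coordinate.

The *path integral loss* of $F$ with reference $o$ is
$$f(x)=\int_0^1\langle F(o+s(x-o)),\,x-o\rangle\,ds .$$
The integrand is nondecreasing in $s$, which gives the following bound (Romano et al. 1993; Gemp and Mahadevan 2017).

**Lemma 1** (Path Integral Bound). $\langle F(o),x-o\rangle\le f(x)\le\langle F(x),x-o\rangle$.

A probability density on $\mathcal X$ is *$\lambda$-strongly log-concave* if it is proportional to $\exp(-\frac\lambda2\|u\|^2-U(u))$ with $U$ convex. We use three standard facts.

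**(F1)** Under such a density, every 1-Lipschitz $\phi$ satisfies $\log\mathbb E\,e^{s(\phi-\mathbb E\phi)}\le s^2/(2\lambda)$ for all real $s$ (Bobkov and Ledoux 2000; Ledoux 2001).

**(F2)** If $Y$ is an affine function of a log-concave random vector, then $(\mathbb EY^2)^{1/2}\le C_0\,\mathbb E|Y|$ (Borell 1974).

**(F3)** Suppose that in each round the losses of $N$ experts lie in an interval of length $\ell$. Then the weighted average loss of Hedge, summed over $T$ rounds, exceeds the best expert's total by at most $\ell\sqrt{(T/2)\log N}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2).

## 3 Lagged References & Two-Step Regret

**Definition 1** (Lagged OMO). *Fix $1\le k\le T$ and put $x_t=0$ for $t\le0$. In round $t$ the reference is $o_t=x_{t-k}$. The learner chooses $x_t\in\mathcal X$ while the adversary, who has seen all earlier rounds, chooses $F_t\in\mathcal M_\kappa$. The map is then revealed. With $f_t$ the path integral loss of $F_t$ with reference $o_t$, the two-step regret is*
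$$\mathrm{Reg}=\sup_{u\in\mathcal X}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

The learner knows $n,k,T$ and $\kappa$. Let $R^{\rm det}$ be the minimax regret of deterministic learners, and $R^{\rm rand}$ the minimax expected regret of randomized learners. Put $\Lambda=\log(eT/k)$.

**Theorem 1.** *For all $n\ge2$, $1\le k\le T$ and $\kappa\in[1,\infty]$,*
$$c\Big(\sqrt T+\min\{\sqrt{kT},\kappa k,k\sqrt n\}\Big)\le R^{\rm det}\le C\Big(\sqrt T+\min\{\sqrt{kT},\kappa k,k\sqrt{n\Lambda}\}\Big).$$

**Theorem 2.** *In the same range of parameters,*
$$R^{\rm rand}\le C\Big(\sqrt T+\min\{\sqrt{kT},\kappa k,k\sqrt{n\Lambda},\sqrt{nT}\}\Big).$$
*If also $n\ge C\log(2T)$, then*
$$R^{\rm rand}\ge c\Big(\sqrt T+\min\{\sqrt{kT},\kappa k,k\sqrt n,\sqrt{nT}\}\Big).$$

Both lower bounds use only infinitely differentiable maps (see Appendices A.7 and A.8). The upper bounds follow by running whichever algorithm below has the best guarantee.

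### 3.1 Derivation of Algorithms for Lagged OMO

Write
$$g_t=F_t(o_t),\qquad \Delta_t=F_t(x_t)-F_t(o_t),\qquad d_t=x_t-o_t .$$
Lemma 1 gives
$$f_t(x_t)-f_t(u)\le\langle g_t,x_t-u\rangle+\langle\Delta_t,d_t\rangle. \tag{1}$$
The first term is a linear regret, and the second is a charge for moving away from the reference. Algorithm 1 pulls each iterate slightly toward its reference. The pull produces a negative term in the linear regret, which offsets the charge.

---
**Algorithm 1** Anchored Descent

input: a step size $\eta>0$; set $y_1=0$
**for** $t=1,\dots,T$ **do**
  play $x_t=(k y_t+o_t)/(k+1)$
  let $y_{t+1}$ be the projection of $x_t-\eta g_t$ onto $\mathcal X$
**end for**

---

**Theorem 3.** *With $\eta=(kT)^{-1/2}$, Algorithm 1 has $\mathrm{Reg}\le\frac72\sqrt{kT}$. If $\kappa<\infty$ and $\eta=(\sqrt T+2\kappa k)^{-1}$, it has $\mathrm{Reg}\le\frac32\sqrt T+2\kappa k$* (see Appendix A.3).

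Without smoothness, the charge in (1) can be linear in $\|d_t\|$. However, a large $\Delta_t$ also raises the loss of every comparator that lies well beyond the reference in the direction $\Delta_t$.

**Lemma 2** (Hinge Bound). *The function*
$$\phi_t(u)=\langle g_t,u-o_t\rangle+\tfrac12\big(\langle\Delta_t,u-o_t\rangle-4\|d_t\|\big)_+$$
*is convex and 1-Lipschitz, and $\phi_t\le f_t$ on $\mathcal X$* (see Appendix A.1).

Algorithm 2 maintains a log-concave distribution over comparators. If the distribution is wide in the direction $\Delta_t$, the hinge pays the charge. If it is narrow, its centroid cannot have moved far in that direction without a change in relative entropy, and anchoring pays for that change.

---
**Algorithm 2** Anchored Centroids

input: $\alpha,\lambda>0$; let $\mu\propto e^{-\lambda\|u\|^2/2}$ on $\mathcal X$; set $q_1=\mu$ and $p_t=\mu$ for $t\le0$
**for** $t=1,\dots,T$ **do**
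  let $p_t\propto q_t^{k/(k+1)}\,p_{t-k}^{1/(k+1)}$
  play the mean $x_t$ of $p_t$
  let $q_{t+1}\propto p_t\,e^{-\alpha\phi_t}$
**end for**

---

**Theorem 4.** *With $\lambda=n\Lambda$ and a suitable $\alpha$, Algorithm 2 has $\mathrm{Reg}\le\frac72\sqrt T+Ck\sqrt{n\Lambda}$ on $\mathcal M_\infty$* (see Appendix A.4).

Algorithm 2 evaluates each map at only two points. We analyze it with exact centroids and make no claim about its running time.

Finally, monotonicity forces every path integral loss to be Hölder continuous, so a randomized learner can use chaining.

**Theorem 5.** *There is a randomized learner with $\mathbb E\,\mathrm{Reg}\le C\sqrt{nT}$ on $\mathcal M_\infty$* (see Appendix A.5).

### 3.2 Construction of Hard Games

The lower bounds rest on one observation. A vector field that is everywhere orthogonal to $x-o$ contributes nothing to path integrals from $o$, yet adding it can make a map monotone. This lets us plant an arbitrary small smooth function in the loss, on a hyperplane that misses $o$.

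Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[\frac34,\frac54]$ and vanishes outside $(\frac12,\frac32)$. Put
$$\chi=\zeta^2,\qquad\Phi(s)=\sqrt{1+(s-1)^2}-1.$$
Call a smooth function $h$ *admissible* if $|h|$, $\|\nabla h\|$ and the operator norm $\|\nabla^2h\|$ are at most $1$ on $\mathcal X$.

**Lemma 3** (Planting). *There are absolute constants $K,C_2\ge1$ with the following property. Let $o\in\mathcal X$, $A\ge1$, $\|a\|\le A$, and let $h$ be admissible. Define*
$$s(x)=\langle a,x-o\rangle,\qquad\Psi=K\Phi(s)+\chi(s)h,\qquad\delta_A=C_2^{-1}\min\{1/A,\ \kappa/A^2\}.$$
*Then some smooth $F\in\mathcal M_\kappa$ has path integral loss $f(x)=\delta_A(\Psi(x)-\Psi(o))$ with reference $o$* (see Appendix A.6).

The references for the next $k$ rounds are always known in advance. The adversary can therefore choose a hyperplane that keeps its distance from half of them, and plant non-convexity there. Repeating this in $m$ orthogonal directions, at distance about $m^{-1/2}$, costs a deterministic learner about $k\min\{\sqrt m,\kappa\}$.

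A randomized learner can avoid that cost by committing to a random candidate comparator. But its commitment becomes a reference $k$ rounds later, and that reference is far from all the other candidates. The adversary can then impose a full-scale experts problem.

### 3.3 Summary

An old reference can be handled in four ways. The learner can move slowly, at cost $\sqrt{kT}$. It can use smoothness, at cost $\kappa k$. It can use low dimension to locate the comparator, at cost about $k\sqrt n$. Or it can randomize over a net, at cost $\sqrt{nT}$. Under the assumptions of Theorems 1 and 2, no learner improves on the best option available to it by more than a factor $C\sqrt\Lambda$.

## 4 Background and Related Work

The closest work is that of Gemp and Mahadevan (2016; 2017), who introduced the loss and both regrets and gave an example of a non-convex path integral loss. Meng and Liu (2021) extend OMO to dynamic regret, and Vyas and Bullins (2026) study an online variational inequality objective. These works measure play directly against a comparator. We know of no earlier analysis of two-step regret as a function of the lag.

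The rate $\sqrt{kT}$ is familiar from delayed feedback (Weinberger and Ordentlich 2002). Ryabchenko, Attias, and Roy (2026) study linear losses with a penalty on the distance to an earlier iterate. Given (1), our $\sqrt{kT}$ upper bound is a result of that kind. In adversarial delayed learning, $\sqrt{kT}$ is unavoidable even for linear losses, whereas our lower bounds require non-convexity. Additive dependence on a delay is known in smooth stochastic optimization (Arjevani, Shamir, and Srebro 2020).

Pulling iterates toward older points appears in elastic averaging (Zhang, Choromanska, and LeCun 2015) and in Katyusha momentum (Allen-Zhu 2017). Esposito et al. (2026) use a multi-anchor update for games with delays. Exponential weights over strongly log-concave densities are used in private and lazy online learning (Agarwal et al. 2023).

Algorithm 2 is also close in spirit to the Gaussian-weighted centroids that Bubeck et al. (2020) use for chasing nested convex bodies. Our one-coordinate-at-a-time adversary follows the hypercube construction of Friedman and Linial (1993). The learner in Theorem 5 is standard algorithmic chaining (Cesa-Bianchi et al. 2017), and Appendix A.8 incorporates the classical random-sign lower bound for experts.

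## 5 Applications

Table 1 specializes Theorems 1 and 2.

| Setting | Deterministic | Randomized, $n\ge C\log(2T)$ |
|---|---|---|
| $\kappa=O(1)$ | $\sqrt T+k$ | $\sqrt T+\min\{k,\sqrt{nT}\}$ |
| $\kappa=\infty$, $n\ge T/k$ | $\sqrt{kT}$ | $\sqrt{T\min\{k,n\}}$ |
| $\kappa=\infty$, $n<T/k$ (†) | $\sqrt T+k\sqrt n$ | $\sqrt T+\min\{k\sqrt n,\sqrt{nT}\}$ |
| $k=T$ | $T$ | $\min\{T,\sqrt{nT}\}$ |

Table 1: Minimax two-step regret up to constants, for $n\ge2$. In row (†), the upper bound has an extra factor $\sqrt\Lambda$ on $k\sqrt n$.

### 5.1 Smooth Games

For bounded $\kappa$, the $\sqrt T$ guarantee survives every lag up to order $\sqrt T$. For deterministic learners it survives no lag of larger order, already with two players.

### 5.2 Non-Smooth Games

Take $\kappa=\infty$ and $k=n=T^{1/4}$. Moving slowly and randomizing over a net both give regret of order $T^{5/8}$. Algorithm 2 attains the optimal order $\sqrt T$.

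### 5.3 Games with Many Players

For $n\ge T$ and any $\kappa\in[1,\infty]$, the minimax regret is $o(T)$ if and only if $k=o(T)$, even with randomization. Thus monotonicity gives no dimension-free guarantee for *auto*-welfare measured from a fixed baseline, although it gives one for one-step regret.

## 6 Conclusion & Future Work

We determined how two-step regret depends on the age of the reference, the dimension and the smoothness of a monotone game. Two gaps remain. We do not know whether the factor $\sqrt\Lambda$ in Theorem 4 is necessary. Our randomized lower bound also requires $n\ge C\log(2T)$. Below that dimension, the bounds $c\sqrt T\le R^{\rm rand}\le C\sqrt{nT}$ determine the rate only within a factor of order $\sqrt{\log(2T)}$.

## References

Agarwal, N.; Kale, S.; Singh, K.; and Thakurta, A. G. 2023. Improved differentially private and lazy online convex optimization. arXiv:2312.11534.

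Allen-Zhu, Z. 2017. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*.

Arjevani, Y.; Shamir, O.; and Srebro, N. 2020. A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*.

Bobkov, S., and Ledoux, M. 2000. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10.

Borell, C. 1974. Convex measures on locally convex spaces. *Ark. Mat.* 12.

Bubeck, S.; Klartag, B.; Lee, Y. T.; Li, Y.; and Sellke, M. 2020. Chasing nested convex bodies nearly optimally. *SODA*.

Cesa-Bianchi, N.; Gaillard, P.; Gentile, C.; and Gerchinovitz, S. 2017. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*.

Cesa-Bianchi, N., and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Esposito, E.; Jacobsen, A.; Qiu, H.; Ryabchenko, A.; and Zhang, M. 2026. Optimal learning in games with arbitrary delays: Best-of-both-worlds for self-play and adversarial opponents. arXiv:2611.07773.

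Friedman, J., and Linial, N. 1993. On convex body chasing. *Discrete Comput. Geom.* 9.

Gemp, I., and Mahadevan, S. 2016. Online monotone optimization. arXiv:1608.07888.

Gemp, I., and Mahadevan, S. 2017. Online monotone games. arXiv:1710.07328.

Ledoux, M. 2001. *The Concentration of Measure Phenomenon*. American Mathematical Society.

Meng, Q., and Liu, J. 2021. A unified analysis method for online optimization in normed vector space. arXiv:2112.12134.

Romano, G.; Rosati, L.; Marotti de Sciarra, F.; and Bisegna, P. 1993. A potential theory for monotone multivalued operators. *Quart. Appl. Math.* 51.

Ryabchenko, A.; Attias, I.; and Roy, D. M. 2026. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634.

Vyas, A., and Bullins, B. 2026. Online min-max optimization: From individual regrets to cumulative saddle points. arXiv:2602.10565.

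Weinberger, M., and Ordentlich, E. 2002. On delayed prediction of individual sequences. *IEEE Trans. Inform. Theory* 48.

Zhang, S.; Choromanska, A.; and LeCun, Y. 2015. Deep learning with elastic averaging SGD. *NeurIPS*.

## A Appendix

### A.1 Lemma 2: The Hinge Bound

*Proof.* Drop the index $t$. The function $\phi$ is the maximum of two affine functions with gradients $F(o)$ and $(F(o)+F(x))/2$. It is therefore convex and 1-Lipschitz.

Let $u_s=o+s(u-o)$ and $I(s)=\langle F(u_s)-g,u-o\rangle$. Then $I\ge0$ and $f(u)=\langle g,u-o\rangle+\int_0^1I(s)\,ds$. Since $u_s-x=s(u-o)-d$, monotonicity gives
$$s\langle F(u_s)-F(x),u-o\rangle\ge\langle F(u_s)-F(x),d\rangle\ge-2\|d\|.$$
Hence $I(s)\ge\langle\Delta,u-o\rangle-4\|d\|$ for $s\ge\frac12$. Integrating proves $f\ge\phi$. $\square$

### A.2 A Telescoping Inequality

**Lemma 4.** *Let $P_t,Q_t\ge0$, with $Q_1\le G$ and $P_t\le G$ for $t\le0$. Suppose that for $1\le t\le T$,*
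$$(k+1)P_t+D_t\le kQ_t+P_{t-k},\qquad Q_{t+1}\le P_t-r_t+\nu .$$
*Then $\sum_{t=1}^T(r_t+D_t/k)\le2G+\nu T$.*

*Proof.* The first inequality says that $P_t\le Q_t+(P_{t-k}-P_t-D_t)/k$. Substituting it into the second gives
$$r_t+D_t/k\le Q_t-Q_{t+1}+(P_{t-k}-P_t)/k+\nu .$$
Sum over $t$ and discard the nonpositive terms. $\square$

### A.3 Theorem 3: Anchored Descent

*Proof.* Fix $u\in\mathcal X$ and put
$$P_t=\tfrac12\|x_t-u\|^2,\qquad Q_t=\tfrac12\|y_t-u\|^2,\qquad D_t=\tfrac12\|d_t\|^2.$$
Since $x_t$ is a weighted mean of $y_t$ and $o_t$,
$$kQ_t+P_{t-k}=(k+1)P_t+\tfrac k2\|y_t-x_t\|^2+D_t.$$
Projection does not increase the distance to $u$, so $Q_{t+1}\le P_t-\eta\langle g_t,x_t-u\rangle+\eta^2/2$. Lemma 4 with $G=\frac12$, combined with (1), yields
$$\mathrm{Reg}\le\frac1\eta+\frac{\eta T}2+\sum_t\Big(\langle\Delta_t,d_t\rangle-\frac{\|d_t\|^2}{2\eta k}\Big).$$
We always have $\langle\Delta_t,d_t\rangle\le2\|d_t\|$, so each summand is at most $2\eta k$. This gives the first bound. If $\kappa<\infty$, then $\langle\Delta_t,d_t\rangle\le\kappa\|d_t\|^2$, so each summand is nonpositive when $1/\eta\ge2\kappa k$. This gives the second. $\square$

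### A.4 Theorem 4: Anchored Centroids

By induction, all $p_t$ and $q_t$ are $\lambda$-strongly log-concave, and they are bounded above and away from zero on $\mathcal X$. The mean of $p_{t-k}$ is $o_t$. This includes $t\le k$, because $\mu$ has mean zero. Put $D_t=\mathrm{KL}(p_t\|p_{t-k})$.

**Lemma 5.** *With $C_1=91C_0$, we have $f_t(x_t)\le\mathbb E_{p_t}\phi_t+C_1D_t/\sqrt\lambda$.*

*Proof.* Write $p=p_t$ and $p'=p_{t-k}$, and drop the index elsewhere. Let $Y(u)=\langle\Delta,u-o\rangle$ and $\gamma=\langle\Delta,d\rangle$. Then $\mathbb E_pY=\gamma$, $\mathbb E_{p'}Y=0$ and $0\le\gamma\le2\|d\|$. By Lemma 1, it suffices to prove
$$\gamma\le\tfrac12\mathbb E_p(Y-4\|d\|)_++C_1D/\sqrt\lambda. \tag{2}$$
Let $m=\mathbb E_p|Y|$ and $m'=\mathbb E_{p'}|Y|$.

*Wide case: $m\ge16\|d\|$.* Here $\mathbb E_pY_+=(m+\gamma)/2\ge8\|d\|$. The first term on the right of (2) is therefore at least $2\|d\|\ge\gamma$.

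*Narrow case: $m<16\|d\|$.* Let $H=\|\sqrt p-\sqrt{p'}\|_{L^2}$, so that $H\le\sqrt D$. For $Z=Y$ and for $Z=|Y|$, Cauchy–Schwarz and (F2) give
$$|\mathbb E_pZ-\mathbb E_{p'}Z|\le H\big((\mathbb E_pY^2)^{1/2}+(\mathbb E_{p'}Y^2)^{1/2}\big)\le C_0H(m+m').$$
If $C_0H\le\frac12$, the choice $Z=|Y|$ gives $m'\le3m$. The choice $Z=Y$ then gives $\gamma\le4C_0Hm\le64C_0H\|d\|$. If $C_0H>\frac12$, the same bound follows from $\gamma\le2\|d\|$.

The variational formula for relative entropy and (F1) give
$$\lambda\|d\|^2=\mathbb E_p\,\lambda\langle d,u-o\rangle\le D+\log\mathbb E_{p'}e^{\lambda\langle d,u-o\rangle}\le D+\lambda\|d\|^2/2 .$$
Thus $\|d\|\le\sqrt{2D/\lambda}$, and $\gamma\le64\sqrt2\,C_0D/\sqrt\lambda$. This proves (2). $\square$

*Proof of Theorem 4.* Fix $u\in\mathcal X$. Let $\epsilon=k/(eT)$, and let $\pi$ be the uniform density on $(1-\epsilon)u+\epsilon\mathcal X$. Since $\mu\ge e^{-\lambda/2}/\mathrm{vol}(\mathcal X)$,
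$$\mathrm{KL}(\pi\|\mu)\le n\log(1/\epsilon)+\lambda/2=3\lambda/2 .$$
Put $P_t=\mathrm{KL}(\pi\|p_t)$ and $Q_t=\mathrm{KL}(\pi\|q_t)$. For some constant $J_t$,
$$(k+1)\log p_t=k\log q_t+\log p_{t-k}+J_t.$$
Integrating against $p_t$ gives $J_t=k\,\mathrm{KL}(p_t\|q_t)+D_t\ge D_t$. Integrating against $\pi$ gives $(k+1)P_t+J_t=kQ_t+P_{t-k}$. Moreover, by (F1),
$$Q_{t+1}=P_t+\alpha\mathbb E_\pi\phi_t+\log\mathbb E_{p_t}e^{-\alpha\phi_t}\le P_t-\alpha(\mathbb E_{p_t}\phi_t-\mathbb E_\pi\phi_t)+\frac{\alpha^2}{2\lambda}.$$
Lemma 4 now yields
$$\sum_t\Big(\mathbb E_{p_t}\phi_t-\mathbb E_\pi\phi_t+\frac{D_t}{\alpha k}\Big)\le\frac{3\lambda}\alpha+\frac{\alpha T}{2\lambda}.$$
Choose $\alpha=\lambda/(\sqrt T+C_1k\sqrt\lambda)$, so that $1/(\alpha k)\ge C_1/\sqrt\lambda$. By Lemma 2, $\mathbb E_\pi\phi_t\le\phi_t(u)+2\epsilon\le f_t(u)+2\epsilon$. With Lemma 5 we obtain
$$\sum_t\big(f_t(x_t)-f_t(u)\big)\le\tfrac72\sqrt T+3C_1k\sqrt\lambda+k.\qquad\square$$

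### A.5 Theorem 5: Chaining

**Lemma 6.** *A path integral loss of a map in $\mathcal M_\infty$ satisfies $|f(x)-f(x')|\le4\sqrt{2\|x-x'\|}$.*

*Proof.* Let $w=x-o$, $w'=x'-o$, $\delta=\|x-x'\|>0$ and $\sigma=\sqrt{\delta/2}\le1$. Let $I(s)=\langle F(o+sw),w\rangle$, and define $\tilde I$ likewise from $w'$. Both are bounded by $2$ in absolute value.

For $s\le1-\sigma$, the difference between $o+(s+\sigma)w'$ and $o+sw$ can be written in two ways:
$$\sigma w'+s(w'-w)=\sigma w+(s+\sigma)(w'-w).$$
Monotonicity between these two points gives $\sigma\tilde I(s+\sigma)+\delta\ge\sigma I(s)-\delta$. Integrating over $[0,1-\sigma]$ and bounding the two remaining end intervals,
$$f(x)\le f(x')+2\delta/\sigma+4\sigma=f(x')+4\sqrt{2\delta}.$$
The reverse inequality follows by symmetry. $\square$

*Proof of Theorem 5.* Build a tree of depth $J=\lceil\log_2T\rceil$ rooted at $0$. The children of a node $v$ at depth $j$ form a $2^{-j-1}$-net of $\{x\in\mathcal X:\|x-v\|\le2^{-j}\}$, of size at most $5^n$. Each $u\in\mathcal X$ has a path $v_0,\dots,v_J$ from the root with $\|u-v_j\|\le2^{-j}$.

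Each internal node runs Hedge over its children. The loss of a node is the expected value of $f_t$ at the leaf reached by sampling downward from it. The learner plays a leaf sampled from the root.

All leaves below a node at depth $j$ lie within $2^{1-j}$ of it. By Lemma 6, its children's losses lie in an interval of length $16\cdot2^{-j/2}$. Apply (F3) along the path of $u$. For every realized loss sequence, the root's total loss exceeds $\sum_tf_t(u)$ by at most
$$\sum_{j\ge0}16\cdot2^{-j/2}\sqrt{\tfrac12Tn\log5}+4\sqrt2\,2^{-J/2}T\le C\sqrt{nT}.$$
Since $f_t$ does not depend on the sample drawn in round $t$, the root's loss and $f_t(x_t)$ have the same expectation. $\square$

### A.6 Lemma 3: Planting

*Proof.* Write $w=x-o$ and $\psi(s)=\chi(s)/s$, with $\psi(0)=0$. The function $\psi$ is smooth and compactly supported. Define
$$G(x)=\nabla\Psi(x)+2\chi(s)\,w-2\psi(s)\|w\|^2a .$$
Because $\langle a,w\rangle=s$, the last two terms have total inner product zero with $w$. Hence the path integral of $G$ from $o$ to $x$ equals $\Psi(x)-\Psi(o)$.

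For $v\in\mathbb R^n$, put $\sigma=\langle a,v\rangle$. Differentiating,
$$\begin{aligned}\langle DG\,v,v\rangle={}&\big(K\Phi''+\chi''h-2\psi'\|w\|^2\big)\sigma^2\\&+\big(2\chi'\langle\nabla h,v\rangle+(2\chi'-4\psi)\langle w,v\rangle\big)\sigma\\&+\chi\big(2\|v\|^2+\langle\nabla^2h\,v,v\rangle\big).\end{aligned}$$
For $s\notin[\frac12,\frac32]$, only $K\Phi''\sigma^2\ge0$ remains. For $s\in[\frac12,\frac32]$, we have $\Phi''\ge\frac12$ and $|\chi'|+|\psi|\le C\zeta$. Using $\|w\|\le2$, there is an absolute constant $C'$, independent of $K$, such that
$$\langle DG\,v,v\rangle\ge(K/2-C')\sigma^2-C'\zeta|\sigma|\|v\|+\zeta^2\|v\|^2 .$$
This is nonnegative once $K/2\ge C'+C'^2/4$. Fix such a $K\ge1$. Then $G$ is monotone.

Each term of $G$ contains at most one factor $a$, and each term of $DG$ contains at most two. All other factors are bounded by absolute constants. So $\|G\|\le C_2A$ and $\|DG\|\le C_2A^2$ for a suitable $C_2$, and $F=\delta_AG$ lies in $\mathcal M_\kappa$. $\square$

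### A.7 Theorem 1: Lower Bound

*Proof.* Constant maps $F_t=\pm e_1$ with independent uniform signs give any learner expected regret at least $\sqrt{T/2}$, by Khintchine's inequality. So in both theorems it suffices to force the term given by the minimum.

Let $m=\min\{\lfloor T/k\rfloor,n-1\}$, $\theta=1/(2\sqrt m)$ and $A=1/\theta$. Divide the first $mk$ rounds into $m$ blocks of length $k$.

At the start of block $j$, all its references are known. Choose $z^{(j)}\in\{\pm\theta\}$ so that $z^{(j)}o_t^{(j)}\le0$ in at least half of its rounds. In those rounds, apply Lemma 3 with
$$a=\frac{e_j}{z^{(j)}-o_t^{(j)}},\qquad h(x)=-\tfrac14\big(x^{(n)}-x_t^{(n)}\big)^2 .$$
Here $\|a\|\le A$ and $h$ is admissible. The adversary can compute $x_t$ because the learner is deterministic. In all other rounds use $F_t=0$.

The points $u^\pm=\sum_{j\le m}z^{(j)}e_j\pm\frac12e_n$ lie in $\mathcal X$. In each active round, $h(x_t)=0$ gives $\Psi(x_t)\ge0$. Also $s(u^\pm)=1$, so the average of $\Psi(u^+)$ and $\Psi(u^-)$ is at most $-\frac1{16}$. There are at least $mk/2$ active rounds, whence
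$$\mathrm{Reg}\ge\frac{mk\,\delta_A}{32}=\frac{k}{32C_2}\min\Big\{\frac{\sqrt m}2,\frac\kappa4\Big\}.$$
Since $m\ge\frac12\min\{T/k,n\}$, the bound follows. $\square$

### A.8 Theorem 2: Lower Bound

*Proof.* Put
$$M=\lfloor T/k\rfloor,\qquad m=\min\{\lceil M/2\rceil,\lfloor n/2\rfloor\},\qquad\theta=\frac1{2\sqrt m},\qquad A=4\sqrt m,\qquad T_0=\lceil T/8\rceil .$$
Note that $m\ge\frac14\min\{T/k,n\}$ and $\delta_A\le\delta_4$. Let $E$ be the span of the last $\lceil n/2\rceil$ coordinate vectors.

**Candidates.** The bump $b(y)=\zeta(1+9\|y\|^2)$ satisfies $b(0)=1$ and is supported inside the open ball of radius $\frac14$. Its first two derivatives are bounded independently of the dimension. So there is an absolute $\rho\in(0,1]$ with the following property: a sum of disjointly supported translates of $b$, each multiplied by an affine function whose value and gradient are bounded by $3\rho$ on $\mathcal X$, is admissible. Put $\varepsilon=\rho/(88K)$.

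Random sign vectors and Hoeffding's inequality show that, for some absolute $c_1>0$ and all large $n$, there is a set $V\subset E$ of $2N$ vectors, with $N\ge e^{c_1n}$, such that
$$\|v\|=\tfrac12,\qquad|\langle v,w\rangle|\le\varepsilon\quad(v\ne w).$$
Taking the constant in $n\ge C\log(2T)$ large enough ensures that $V$ exists, that $c_1n\ge6$, and that $e^{c_1n/2}\ge8T$.

Fix $v_0\in V$. Let $y(x)$ be $v_0$ plus the orthogonal projection of $x$ onto $E$, and let $b_v(x)=b(y(x)-v)$. Say that $x$ is *committed to $v$* if $\|y(x)-v\|<\frac14$. Distinct members of $V$ are more than $\frac12$ apart, so a point is committed to at most one of them. The origin is committed to $v_0$.

The adversary will choose $z\in\{0,\pm\theta\}^m$, viewed as a vector in the first $m$ coordinates. The comparators are
$$u_w=z+w-v_0\qquad(w\in V).$$
They satisfy $y(u_w)=w$ and $\|u_w\|^2\le\frac14+\frac12+2\varepsilon\le1$.

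Split $V$ into $N$ pairs. For each $i\le T_0$ and each pair $\{w,w'\}$, secretly draw an independent uniform sign $\xi_i(w)=-\xi_i(w')$. Put $\xi_i=0$ for $i>T_0$.

**The adversary.** Divide the first $Mk$ rounds into blocks of length $k$. At the start of a block, suppose that at least half its references are uncommitted and that fewer than $m$ coordinates have been opened. The adversary then *opens* the next coordinate $j$. It chooses $z^{(j)}\in\{\pm\theta\}$ so that $z^{(j)}o_t^{(j)}\le0$ for at least half of the block's uncommitted references. The corresponding rounds, at least $k/4$ of them, are *probes*.

Every round whose reference is committed is a *lottery*. All remaining rounds use $F_t=0$. Unopened coordinates have $z^{(j)}=0$.

**Probes.** Apply Lemma 3 with parameter $A$ and
$$a=\frac{e_j}{z^{(j)}-o_t^{(j)}},\qquad h=-\rho\sum_wb_w.$$
Then $\Psi(u_w)=-\rho$ for every $w$. Also $\Psi\ge-\rho$ everywhere, and $\Psi\ge0$ at uncommitted points. Therefore
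$$f_t(x_t)-f_t(u_w)\ge\rho\,\delta_A\mathbf 1\{x_t\text{ uncommitted}\}. \tag{3}$$

**Lotteries.** Suppose round $t$ is the $i$th lottery, and $o_t$ is committed to $v$. Then $\langle v,y(o_t)\rangle\ge\frac18$. Take $a=-v/\langle v,y(o_t)\rangle$, so that $\|a\|\le4$ and
$$s(x)=1-\frac{\langle v,y(x)\rangle}{\langle v,y(o_t)\rangle}.$$
For $w\ne v$, the number $s_w=s(u_w)$ does not depend on $z$ and satisfies $|s_w-1|\le8\varepsilon\le\frac14$. Define the tangent function
$$\ell_w(x)=K\Phi(s_w)+K\Phi'(s_w)\big(s(x)-s_w\big).$$
Both $\Phi(s_w)$ and $|\Phi'(s_w)|$ are at most $8\varepsilon$, and $|s(x)-s_w|\le10$ on $\mathcal X$. Hence $|\ell_w|\le\rho$ and $\|\nabla\ell_w\|\le\rho$ there. We may thus apply Lemma 3, with parameter $4$, to
$$h=-\sum_{w\ne v}b_w\big(\rho+\ell_w+\rho\,\xi_i(w)\big).$$
This gives $\Psi(u_w)=-\rho-\rho\,\xi_i(w)$ for every $w\ne v$.

Let $\bar\Psi$ be $\Psi$ with $\xi_i$ replaced by zero. Convexity gives $K\Phi(s(x))\ge\max\{0,\ell_w(x)\}$, and $0\le\chi b_w\le1$. So $\bar\Psi\ge-\rho$ everywhere, and $\bar\Psi\ge0$ at uncommitted points. For $w\ne v$ it follows that
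$$f_t(x_t)-f_t(u_w)\ge\rho\,\delta_4\big(\mathbf 1\{x_t\text{ uncommitted}\}+\xi_i(w)\big)+\delta_4(\Psi-\bar\Psi)(x_t). \tag{4}$$
The last term does not depend on $w$. It has conditional mean zero, since $\xi_i$ has not been used before round $t$.

**Summing.** Let $\tau$ be the number of lotteries. Let $W$ be the number of probes and lotteries in which $x_t$ is uncommitted. Let $Z$ be the $(T+1)$st largest of the sums $\sum_{i\le\tau}\xi_i(w)$, for $w\in V$. The pairing and $N\ge T+1$ ensure that $Z\ge0$.

At most $T$ members of $V$ ever have a reference committed to them. So among the $T+1$ members with the largest sums, one satisfies (4) in every lottery. Adding (3) and (4) for this member and taking expectations gives
$$\mathbb E\,\mathrm{Reg}\ge\rho\,\mathbb E[\delta_AW+\delta_4Z]. \tag{5}$$

**A dichotomy.** We claim that always $W\ge mk/4$ or $\tau\ge T_0$.

Suppose all $m$ coordinates are opened, so that there are at least $mk/4$ probes. In a probe, either $x_t$ is uncommitted and the round counts toward $W$, or the sequence $\dots,x_{t-2k},x_{t-k},x_t$ switches from uncommitted to committed. Each such sequence starts at the origin, which is committed. Each of these switches is therefore preceded by its own switch in the opposite direction. That earlier switch occurs in a lottery with an uncommitted play, which counts toward $W$. Thus $W\ge mk/4$.

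Otherwise fewer than $M/2$ blocks open a coordinate. In every other block, more than half the references are committed. Thus $\tau>Mk/4\ge T/8$, which proves the claim.

**The best candidates.** Put $l=\min\{T_0,\lfloor c_1n/6\rfloor\}$. By the Paley–Zygmund inequality, a sum of $r$ independent uniform signs is at least $\sqrt r/2$ with probability at least $3/32$. Splitting $T_0$ signs into $l$ groups, each of size at least $T_0/(2l)$, shows that
$$\Pr\Big[\sum_{i\le T_0}\xi_i(w)\ge\sqrt{lT_0/8}\Big]\ge(3/32)^l\ge e^{-c_1n/2}.$$
Take one member from each pair. The number of these that reach the threshold is binomial, with mean at least $8T$. By Chebyshev's inequality, it is at least $T+1$ with probability at least $\frac12$.

On this event, the dichotomy gives $W\ge mk/4$ or $Z\ge\sqrt{lT_0/8}$. Since $W$ and $Z$ are always nonnegative, (5) yields
$$\mathbb E\,\mathrm{Reg}\ge\frac\rho2\min\Big\{\frac{mk\,\delta_A}4,\ \delta_4\sqrt{lT_0/8}\Big\}.$$
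Finally, $m\delta_A=C_2^{-1}\min\{\sqrt m/4,\kappa/16\}$, $\delta_4\ge1/(16C_2)$ and $lT_0\ge c\,T\min\{T,n\}$. Because $\sqrt{kT}\le T$, the right side is at least
$$c\min\{\sqrt{kT},\ \kappa k,\ k\sqrt n,\ \sqrt{nT}\}.\qquad\square$$
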